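# How Many Covariate Patterns Identify a Finite Mixture Model? Latent Class Regression without a Gold Standard

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When diagnostic tests are evaluated without a gold standard, disease status is treated as a latent class and the error rates are estimated from a finite mixture model. Often this model is not identifiable. Two binary tests of a binary status, for example, give three degrees of freedom for five parameters.

Wang and Zhou [1] argued that covariates can repair such a model, even when they affect both prevalence and test accuracy, because they add degrees of freedom faster than they add parameters. Their theorems do not establish this claim. Their local result assumes that the Jacobian has full rank. Their global results need at least three tests, and rank conditions that already identify the model at fixed covariate values.

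This paper proves the claim for logistic links and determines how many covariate patterns are needed. Suppose there are $K$ binary tests and $L\ge2$ classes. Without covariates, the model has $n=L(K+1)-1$ parameters, and its distributions form a set of dimension $\delta=\min(n,2^K-1)$, except that $\delta=13$ when $(K,L)=(4,3)$. Regress every logit on an intercept and $q-1\ge1$ covariates, observed at $W$ generic patterns. Then, for almost all values of the coefficients,

$$
\begin{aligned}
&\text{the model is locally identifiable if and only if } W\delta\ge qn,\\
&\text{and it is globally identifiable, up to label switching, if } W\delta>qn.
\end{aligned}
$$

This holds for every $K$ and $L$, with no exclusion restriction. For two tests and two classes, four values of a single covariate are necessary and sufficient.

### 1.1 Counting Degrees of Freedom

The inequality $W\delta\ge qn$ compares the number of equations with the number of unknowns, so it is plainly necessary. Such a count is not sufficient in general, for two reasons. The equations may be dependent, as in Goodman's example of four tests and three classes [2]. A system of full rank may also have several isolated solutions.

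We resolve both issues for all models whose probabilities are rational functions of exponentiated parameters. These include latent class models with log-linear dependence, misclassification models and discrete Bayesian networks with hidden variables. Every loss of rank turns out to be explained by a failed count on a rational subspace of the parameter space (Theorem 1). When these counts hold with a surplus, the only ambiguities left are affine symmetries of the model without covariates (Theorem 3). For binary tests only eight subspaces need to be examined, and we do so for all $K$ and $L$ (Theorems 2 and 4).

### 1.2 Previous Results

Without covariates, Allman, Matias and Rhodes [3] obtained generic identifiability from Kruskal's theorem [4]. Catalisano, Geramita and Gimigliano [5] determined $\delta$ for binary tests.

Hui and Walter [6] showed that two populations identify two binary tests if the error rates are the same in both. Huang and Bandeen-Roche [7] and Ouyang and Xu [8] allowed covariate effects on the tests, under conditions on the model at a fixed covariate value. Forcina [9] proposed a numerical check of the Jacobian. Cole and Morgan [10] put forward a counting rule for the Jacobian rank of a model with covariates. Theorem 1 determines when such a count is correct in our setting.

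Mixtures of logistic regressions with constant weights are treated in [11, 12], and binomial mixtures of experts with sufficiently many trials in [13]. Tomo, Eguchi and Yoneoka [14] study zero-inflated logistic regression, whose exchange symmetry is an example of an affine symmetry. For general analytic models, Sontag [15] bounded the number of experiments needed to distinguish whatever can be distinguished. That argument gains one equation per experiment, whereas a sharp bound must use all $\delta$ equations from each pattern.

Our main tool is Ax's theorem [16]. Its use to control intersections of linear spaces with exponential varieties, as in Lemma 1, follows Zilber [17]. Lemma 3 is a stationarity argument familiar from secant varieties [18]. The comparison of poles in Lemma 7 is an idea used for neural networks [19].

### 1.3 Outline

Section 2 describes the models. Sections 3 and 4 treat local and global identifiability, each first for general logistic models and then for latent class models. Section 5 discusses the results and their limits.

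## 2 Description of the Model

Let test $T_k$ have $J_k\ge2$ categories, $k=1,\dots,K$, and put $N=\prod_kJ_k$. The latent class model with classes $d=0,\dots,L-1$, $L\ge2$, is

$$
P(\vec T=\vec t)=\sum_{d=0}^{L-1}\pi_d\prod_{k=1}^K g_{kt_kd},\qquad
\pi_d=\frac{e^{\alpha_d}}{\sum_{d'}e^{\alpha_{d'}}},\qquad
g_{kjd}=\frac{e^{\beta_{kjd}}}{\sum_{j'}e^{\beta_{kj'd}}}. \tag{1}
$$

The vector $\alpha$ and each vector $\beta_{kd}=(\beta_{kjd})_j$ are taken modulo an additive constant. Setting one entry of each to zero leaves a parameter $\theta\in\mathbb R^n$.

More generally, a *logistic model* is a map $f:\mathbb R^n\to\mathbb R^N$ whose coordinates are rational functions of the exponentials of the $n$ parameters, with rational coefficients and nonvanishing denominators. Model (1) is an example. We write $\delta$ for the maximal rank of the derivative $Df$.

A linear subspace is *rational* if it is spanned by rational vectors. Covariates $x=(1,x_2,\dots,x_q)$, $q\ge2$, enter through

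$$
\theta(x)=\gamma_1+x_2\gamma_2+\dots+x_q\gamma_q,\qquad \gamma_1\in\mathbb R^n,\quad \gamma_j\in M_j\ \ (j\ge2). \tag{2}
$$

Here $M_2,\dots,M_q$ are given nonzero rational subspaces whose sum is $\mathbb R^n$. They specify which parameters each covariate may affect, so prevalence and accuracy can have disjoint or overlapping sets of covariates. The number of coefficients is $P=n+\sum_j\dim M_j$. In a *full regression* every $M_j$ equals $\mathbb R^n$, and $P=qn$.

A design consists of $W\ge q$ covariate patterns $x_w=(1,x_{w2},\dots,x_{wq})$. It is *generic* if the $W(q-1)$ numbers $x_{wj}$ are algebraically independent over $\mathbb Q$. Patterns drawn independently from a density form a generic design with probability one. The observable distributions are

$$
F(\gamma)=\big(f(\theta(x_1)),\dots,f(\theta(x_W))\big).
$$

**Throughout, the design is fixed and generic.**

## 3 Local Identifiability

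### 3.1 Definition

The model is *generically locally identifiable* if, for almost every $\gamma$, no other point of some neighborhood of $\gamma$ has the same value of $F$. Since $F$ is analytic, this is equivalent to $DF$ having rank $P$ almost everywhere.

Define $f^W(\theta_1,\dots,\theta_W)=(f(\theta_1),\dots,f(\theta_W))$ on $\mathbb R^{nW}$. The design has rank $q$, so $\gamma\mapsto(\theta(x_w))_w$ identifies the coefficient space with a $P$-dimensional subspace $\mathcal L\subset\mathbb R^{nW}$. Then $F$ is the restriction of $f^W$ to $\mathcal L$.

For a rational subspace $G\subset\mathbb R^{nW}$, let $\operatorname{rk}(G)$ be the maximal rank of $Df^W(y)$ on $G$, over all $y\in\mathbb R^{nW}$. Call $y$ *generic* if the exponentials of its coordinates are algebraically independent over $\mathbb Q$. A generic $y$ attains $\operatorname{rk}(G)$ for every $G$, because the relevant minors are rational functions over $\mathbb Q$ of those exponentials.

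No nonzero rational linear form vanishes on $\mathcal L$. Indeed, suppose $\sum_w k_w\cdot\theta(x_w)\equiv0$ with rational vectors $k_w$. For rational $v\in M_j$ we get $\sum_w(k_w\cdot v)x_{wj}=0$, so $k_w\cdot v=0$. Since the $M_j$ span $\mathbb R^n$, every $k_w$ is zero.

Exponentials of distinct linear forms are linearly independent. Hence the $nW$ exponentials of the coordinates are algebraically independent over $\mathbb R$ as functions on any open subset of $\mathcal L$. In particular, almost every point of $\mathcal L$ is generic.

### 3.2 General Logistic Models

For a rational subspace $H\subset\mathbb R^n$, put

$$
G_H=\{(v_1,\dots,v_W): v_w-v_{w'}\in H\text{ for all }w,w'\},\qquad r_W(H)=\operatorname{rk}(G_H),
$$

and define the *excess*

$$
e_W(H)=r_W(H)-n-\sum_{j=2}^q\dim(H\cap M_j). \tag{3}
$$

This is the number of available equations minus the number of unknowns when the slopes may be perturbed only within $H$. In particular, $e_W(\mathbb R^n)=W\delta-P$.

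Let $\Gamma$ be any group of invertible rational matrices $A$ that preserve every $M_j$ and for which $f\circ A$ is $f$ with its coordinates permuted. The trivial group is allowed. "Invariant" will mean invariant under $\Gamma$.

**Theorem 1:**

For almost every $\gamma$,

$$
\operatorname{rank}DF(\gamma)=P+\min_H e_W(H),
$$

where $H$ ranges over the invariant rational subspaces of $\mathbb R^n$. Thus model (2) is generically locally identifiable if and only if $e_W(H)\ge0$ for all such $H$.

The proof uses two lemmas and the following special case of [16, Theorem 3].

*Ax's theorem.* Let $y_1,\dots,y_m$ be real analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree over $\mathbb R$ at least $m$ plus the maximal rank of the Jacobian of $(y_1,\dots,y_m)$.

**Lemma 1:**

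Let $\Phi$ be a logistic model on $\mathbb R^m$. Suppose it is constant on a connected analytic submanifold $Y$ of a linear subspace $\mathcal M$. Let $G$ be the smallest rational subspace containing $Y-Y$. Then for every $y^0\in Y$,

$$
\dim Y\le\dim(\mathcal M\cap G)-\operatorname{rank}\big(D\Phi(y^0)|_G\big).
$$

**Proof of Lemma 1:**

Regard the coordinates $y_i$ as functions on $Y$ near $y^0$. Among them are $\dim G$ that are linearly independent over $\mathbb Q$ modulo constants, and these determine the others. By Ax's theorem, the $y_i$ and $e^{y_i}$ together have transcendence degree at least $\dim G+\dim Y$.

Since $Y$ lies in a translate of $\mathcal M\cap G$, the $y_i$ have transcendence degree at most $\dim(\mathcal M\cap G)$.

Let $\rho$ be the rank in the statement. The coordinatewise exponential of $y^0+G$ is a manifold of dimension $\dim G$, defined in the positive orthant by monomial equations. Near $e^{y^0}$, the equations $\Phi=\Phi(y^0)$ cut out of it a semialgebraic set of dimension at most $\dim G-\rho$. A semialgebraic set has the same dimension as its Zariski closure [20]. So the $e^{y_i}$ have transcendence degree at most $\dim G-\rho$.

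Comparing the three bounds proves the lemma. $\square$

**Lemma 2:**

For rational $G\subset\mathbb R^{nW}$, let $\Delta(G)=\dim(\mathcal L\cap G)-\operatorname{rk}(G)$. Then $\Delta(G_H)=-e_W(H)$. There is a maximizer of $\Delta$ that contains all others, and it equals $G_H$ for an invariant rational $H$.

**Proof of Lemma 2:**

Because the design has rank $q$, a point of $\mathcal L$ lies in $G_H$ exactly when $\gamma_2,\dots,\gamma_q\in H$. This gives the first claim.

The function $\dim(\mathcal L\cap G)$ is supermodular in $G$. The function $\operatorname{rk}(G)$ is submodular, being the dimension of the image of $G$ under one linear map, namely $Df^W$ at a generic point. Hence

$$
\Delta(G+G')+\Delta(G\cap G')\ge\Delta(G)+\Delta(G').
$$

A sum of maximizers is therefore a maximizer, and a largest one, $G^*$, exists.

The diagonal $G_0=\{(v,\dots,v)\}$ lies in $\mathcal L$. Adding it to $G$ raises $\dim(\mathcal L\cap G)$ by $n-\dim(G\cap G_0)$, and raises $\operatorname{rk}(G)$ by no more. So $G^*\supset G_0$.

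The dimension of $\mathcal L\cap G$ is determined by the rank of a matrix whose entries are rational polynomials in the $x_{wj}$. It is therefore the same for all generic designs. Permuting the patterns of a generic design gives a generic design, so $\Delta$ is unchanged by permutations of the $W$ factors. It is also unchanged when an element of $\Gamma$ acts on all factors at once. By uniqueness, $G^*$ is preserved by both actions.

Put $H=\{u:(u,-u,0,\dots,0)\in G^*\}$, an invariant rational subspace. Subtracting from $v\in G^*$ its image under a transposition shows that $v_w-v_{w'}\in H$. Hence $G^*\subset G_H$. Conversely, $G_H$ is spanned by $G_0$ and the permutations of the vectors $(u,-u,0,\dots,0)$ with $u\in H$. So $G^*=G_H$. $\square$

**Proof of Theorem 1:**

For every $G$, the kernel of $DF$ on $\mathcal L\cap G$ has dimension at least $\Delta(G)$. Thus the nullity of $DF$ is everywhere at least $\max\Delta$.

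Now take a generic $y^0\in\mathcal L$ at which $DF$ has maximal rank. Near $y^0$ the level set of $F$ is an analytic manifold $Y$, whose dimension is the nullity. Lemma 1, with $\Phi=f^W$ and $\mathcal M=\mathcal L$, gives $\dim Y\le\Delta(G)$ for some rational $G$. So the nullity equals $\max\Delta$, which is $-\min_He_W(H)$ by Lemma 2. $\square$

Proper subspaces cannot be omitted from the criterion. Consider two independent binary outcomes with success probabilities $\sigma(a)$ and $\sigma(b)\sigma(c)$, where $\sigma$ is the logistic function. For a full regression, the overall count asks for $2W\ge3q$. The $(b,c)$-plane gives the stronger requirement $W\ge2q$.

### 3.3 Latent Class Models

In this section we consider a full regression for model (1) in two settings.

- All $K$ tests are binary. By [5], $\delta=\min\{L(K+1),2^K\}-1$, except that $\delta=13$ for $(K,L)=(4,3)$.
- There is a single manifest variable with $N$ categories. Then $n=LN-1$ and $\delta=N-1$.

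The second setting also covers several tests with unrestricted dependence within classes. One takes their joint response pattern as the manifest variable.

**Theorem 2:**

In either setting, the model is generically locally identifiable if and only if $W\delta\ge qn$.

We first rewrite the excess. For a subspace $H$ of dimension $h$, let $\delta(H)$ be the maximal rank of $Df$ on $H$. For rational $H$ and generic $(\theta_1,\dots,\theta_j)$, let

$$
i_j(H)=\dim\Big(\bigcap_{w=1}^j\big(\ker Df(\theta_w)+H\big)\Big)-h .
$$

The subspace $H^W\subset G_H$ contributes rank $W\delta(H)$. Modulo its image, the quotient $G_H/H^W\cong\mathbb R^n/H$ contributes rank $n-h-i_W(H)$. Therefore

$$
r_W(H)=W\delta(H)+n-h-i_W(H), \tag{4}
$$

and for a full regression

$$
e_W(H)=W\delta(H)-qh-i_W(H). \tag{5}
$$

Let $\bar H$ be the set of $v$ such that $Df(\theta)v\in Df(\theta)H$ for almost every $\theta$. It is a subspace containing $H$, it satisfies $\delta(\bar H)=\delta(H)$, and it is invariant when $H$ is. Call $H$ *closed* if $\bar H=H$. An invariant $H$ is thus closed whenever $\delta(H')>\delta(H)$ for every larger invariant subspace $H'$.

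**Lemma 3:**

In any logistic model, if $H$ is rational and closed, then $i_{j+1}(H)<i_j(H)$ unless $i_j(H)=0$.

**Proof of Lemma 3:**

Suppose $i_{j+1}(H)=i_j(H)$, and fix a generic $(\theta_1,\dots,\theta_j)$. The intersection defining $i_j(H)$ then lies in $\ker Df(\theta)+H$ for almost every $\theta$. So it lies in $\bar H=H$. $\square$

Let $p_d\in\mathbb R^N$ be the response distribution in class $d$. Let $S_d$ be the image of its derivative with respect to the logits of that class, and put $U_d=\mathbb Rp_d+S_d$. Then

$$
Df(\theta)(\dot\alpha,\dot\beta)=\sum_d\pi_d\big[(\dot\alpha_d-\bar\alpha)p_d+\dot p_d\big],\qquad \bar\alpha=\sum_d\pi_d\dot\alpha_d,\quad \dot p_d\in S_d. \tag{6}
$$

The entries of this matrix are polynomials in the probabilities $\pi$ and $g$. A rank computed with some probabilities equal to $0$ or $1$ is therefore a lower bound for the maximal rank.

**Lemma 4:**

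If $\delta<n$, there is an integer $W_0<2n/\delta$ with $r_{W_0}(0)=n$.

**Proof of Lemma 4:**

It suffices to give $W_0$ choices of $(\pi,g)$ for which the kernels of (6) meet only in zero.

*A single variable, or two binary tests.* Use $L$ choices that each put all the weight on one class. They force $\dot\beta=0$. Then use $L-1$ choices supported on the pairs $\{0,d\}$, with $p_0\ne p_d$. They force $\dot\alpha$ to be constant. So $W_0=2L-1$, which is less than both $2(LN-1)/(N-1)$ and $2(3L-1)/3$.

*Three tests.* The two-class model has full rank. A generic choice supported on $\{0,d\}$ therefore forces $\dot\alpha_d=\dot\alpha_0$, and $\dot\beta=0$ in both classes. So $W_0=L-1<2(4L-1)/7$.

*Four tests.* Two generic classes $d,d'$ have $\dim(U_d+U_{d'})=10<16$. Add a third class whose distribution is a point mass outside $U_d+U_{d'}$. Its derivative with respect to its logits is zero. This choice forces $\dot\beta=0$ in classes $d,d'$, and equal values of $\dot\alpha$ in all three classes.

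Cover the classes by $W_0=\lceil L/2\rceil$ pairs, adding class $0$ as the third class to each pair that does not contain it. For $L=3$ we have $W_0=2<28/13$. For $L\ge4$ we have $W_0\le(L+1)/2<2(5L-1)/15$.

*Five or more tests.* The model with $L_0=\lfloor N/(K+1)\rfloor\ge5$ classes has full rank, and $L>L_0$. Cover the classes by $W_0=\lceil(L-1)/(L_0-1)\rceil\ge2$ sets of size $L_0$, each containing class $0$. Take one generic choice supported on each set. Since $L\ge(W_0-1)(L_0-1)+2$,

$$
2L-W_0(L_0+1)\ge(W_0-2)(L_0-3)\ge0 .
$$

Also $n/\delta>L(K+1)/N>L/(L_0+1)$. Hence $W_0<2n/\delta$. $\square$

Let $\Gamma$ be generated by the permutations of the classes, of the tests, and of the categories within each test. Then $\mathbb R^n=E_1\oplus E_2\oplus E_3$, where

- $E_1$ consists of the changes in $\alpha$;
- $E_2$ consists of the changes in $\beta$ that are the same in every class;
- $E_3$ consists of the changes in $\beta$ that sum to zero over the classes.

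Here $E_1$ is the standard representation of the class permutations, $E_2$ is an absolutely irreducible representation of the remaining permutations, and $E_3\cong E_1\otimes E_2$. The three are irreducible and pairwise non-isomorphic. The invariant subspaces are therefore their eight partial sums. We write $E_{12}=E_1+E_2$, and so on.

**Lemma 5:**

If $W\delta\ge qn$ and $W>q$, then $r_{W-1}(0)=n$, and $e_W(H)>0$ for every invariant $H$ other than $0$ and $\mathbb R^n$.

**Proof of Lemma 5:**

If $\delta=n$, then $r_1(0)=n$ and $e_W(H)=(W-q)h$, and we are done. So assume $\delta<n$. We have $W\ge3$. By Lemma 4, $W\ge q-2+2n/\delta>q-2+W_0$, that is,

$$
W\ge W_0+q-1. \tag{7}
$$

In particular $r_{W-1}(0)=n$. Let $H$ be proper and nonzero, and put $m=n-h$.

*Step 1: two sufficient conditions.*

(a) If $\delta(H)=\delta$, then (5) gives $e_W(H)\ge qn-qh-m=(q-1)m>0$.

(b) Suppose $\delta(H)=h$ and $H$ is closed. Since $r_{W_0}(H)\ge r_{W_0}(0)=n$, equations (4) and (7) give

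$$
i_{W_0}(H)\le(W_0-1)h\le(W-q)h .
$$

As $W>W_0$, Lemma 3 yields $i_W(H)<(W-q)h$. So $e_W(H)>0$ by (5).

*Step 2: a single variable.* For positive weights, the image of $E_1$ is spanned by the differences $p_d-p_0$. The possible class distributions span $\mathbb R^N$, so each further generic $p_d$ enlarges any proper subspace. Thus $\delta(E_1)=\min(L-1,N-1)$ in both settings.

For a single variable, putting all the weight on one class shows that $\delta(E_2)=\delta(E_3)=\delta$. Every $H$ then falls under (a), except possibly $E_1$, which otherwise falls under (b). From now on we take $K\ge2$ binary tests and write $b=K+1$.

*Step 3: the subspaces $E_1,E_2,E_{12},E_{13}$.* We use a subscript to show dependence on the number of classes. Let $a_L$ be the maximal dimension of $S_0+\dots+S_{L-1}$. Then $a_1=K$, and $a_L$ increases strictly until it reaches $N-1$. Indeed, a subspace that contains almost every $S_d$ contains all differences of product distributions.

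Letting the weight of class $0$ tend to one in (6) gives

$$
\delta(E_2)=K,\qquad \delta(E_{12})=\min(L-1+K,\,N-1).
$$

Clearly $\delta(E_{23})=a_L$. Letting the weight of the last class tend to zero gives

$$
\delta(E_3)\ge a_{L-1},\qquad \delta(E_{13})\ge\min(\delta_{L-1}+1,\,N-1). \tag{8}
$$

In these limits we keep the vectors $p_d-p_0$ as generators of the image of $E_1$.

Since $\dim E_{13}=b(L-1)$, each of $E_1,E_2,E_{12},E_{13}$ has $\delta(H)=\min(h,N-1)$. The only possible exception is $\delta(E_{13})=14$ when $(K,L)=(4,4)$. If one of these four subspaces has $\delta(H)=h<\delta$, the formulas above show that adding any further $E_i$ increases $\delta(H)$, so $H$ is closed. Step 1 therefore covers all four, apart from the exception.

*Step 4: a lower bound for the remaining cases.* Put $\nu=n-\delta$ and $\rho=i_1(H)=m-\delta+\delta(H)$. If $\rho=m$, we are in case (a). In general, (5) and $q\le W\delta/n$ give

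$$
e_W(H)\ge W\Big(\rho-\frac{\nu m}{n}\Big)-i_W(H). \tag{9}
$$

Since $i_W(H)\le\rho$ and $W\ge3$,

$$
\frac{\nu m}{n}<\frac{2\rho}{3}\quad\Longrightarrow\quad e_W(H)>0. \tag{10}
$$

The exception in Step 3 has $\rho=3$ and $\nu m/n=16/19$, so (10) settles it.

*Step 5: the subspace $E_{23}$.* Here $m=L-1$, and $\rho$ equals $\rho_L:=L-1-\delta_L+a_L$. Let $j=\lceil\nu_L/b\rceil$. We claim that whenever $\nu_L\ge1$,

$$
\rho_L\ge\min(L-1,\,2j-1). \tag{11}
$$

We first show that $\rho_L\ge1$. By (6), kernel vectors correspond to relations $\sum_dv_d=0$ with $v_d\in U_d$. A kernel vector lies in $E_{23}$ exactly when the entries of every $v_d$ sum to zero.

Take a nonzero relation at a point of rank $\delta$. Multiply the entry for each pattern $t\in\{0,1\}^K$ by $\prod_kz_k^{t_k}$. This gives a relation for the model in which the odds of test $k$ are multiplied by $z_k$ in every class. For $v_d\neq0$, the new sum of entries is a nonzero polynomial in $z$. So for some $z$ near $(1,\dots,1)$, the rank is still $\delta$ and the kernel is not contained in $E_{23}$. Hence $\rho_L\ge1$, which is (11) for $j=1$.

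If $j\ge2$, then $\delta_L=\delta_{L-1}=N-1$ and $\lceil\nu_{L-1}/b\rceil=j-1$. If $a_{L-1}=N-1$, then $\rho_L=L-1$. Otherwise $\rho_{L-1}<L-2$, so $\rho_{L-1}\ge2j-3$ by induction. In that case

$$
\rho_L=\rho_{L-1}+1+a_L-a_{L-1}\ge2j-1.
$$

This proves (11).

By case (a) we may assume $\rho<m$. Then $\rho\ge2j-1$ and $E_{23}$ is closed, so $i_W(E_{23})\le\rho-1$ by Lemma 3. Also $\nu m/n<\nu/b\le j$. Now (9) gives

$$
e_W(E_{23})>2(\rho-j)-(\rho-1)\ge0.
$$

*Step 6: the subspace $E_3$.* Here $m=L-1+K$, and (8) gives

$$
\rho\ge\rho_{L-1}+\nu_L-\nu_{L-1}.
$$

Suppose $j=1$. Then $\nu_{L-1}=0$, except when $(K,L)=(4,4)$, where $\nu_{L-1}=1\le\rho_{L-1}$. In either case $\rho\ge\nu$. Since $m/n<2/3$ for $K,L\ge2$, (10) applies.

Suppose $j\ge2$. Then (11) gives $\rho\ge\min(m,K+2j-2)$. We may again assume $\rho<m$, so that $\rho\ge K+2j-2$ and $L\ge2j$. This excludes $K=2$, for which $j=L-1$. Thus $K\ge3$ and $jb\ge8$. The ratio $(L-1+K)/(bL-1)$ decreases in $L$, so

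$$
\frac{\nu m}{n}\le\frac{jb\,(K+2j-1)}{2jb-1}\le\frac{8}{15}(K+2j-1)<\frac23(K+2j-2).
$$

Again (10) applies. $\square$

**Proof of Theorem 2:**

The condition is necessary because $DF$ has rank at most $W\delta$. Suppose it holds. If $W=q$, then $\delta=n$ and $\mathcal L=\mathbb R^{nW}$, so $DF$ has full rank almost everywhere. If $W>q$, Lemma 5 gives $e_W(0)=0$ and a positive excess for every proper nonzero invariant subspace. Finally $e_W(\mathbb R^n)=W\delta-qn\ge0$, and Theorem 1 applies. $\square$

When $\delta=N-1$, the condition of Theorem 2 is the degrees-of-freedom condition (i) in Theorem 2 of [1], with the same covariates in both parts of the model. In these cases the rank condition (iii) assumed there holds automatically at almost every parameter value.

## 4 Global Identifiability

### 4.1 Definition

An *affine symmetry* of $f$ is a map $\theta\mapsto A\theta+c$, with $A$ rational and invertible, such that $f(A\theta+c)=f(\theta)$ for all $\theta$. Label switching is an example. In a full regression, no design can distinguish $\theta(x)$ from $A\theta(x)+c$.

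The model is *generically globally identifiable up to affine symmetries* if the following holds for almost every $\gamma$. For every $\gamma'$ with $F(\gamma')=F(\gamma)$, there is an affine symmetry such that $\theta'(x)=A\theta(x)+c$ for all $x$. The competing value $\gamma'$ ranges over the whole parameter space.

### 4.2 General Logistic Models

**Theorem 3:**

Model (2) is generically globally identifiable up to affine symmetries provided that

- (i) $W>q$ and $r_{W-1}(0)=n$; and
- (ii) $e_W(H)>0$ for every nonzero invariant rational subspace $H$.

The first step is to turn a second solution into an analytic family of second solutions.

**Lemma 6:**

Let $F$ be an analytic map on $\mathbb R^P$ whose derivative has maximal rank $P$. Then almost every $y$ has the following property. If $F(y')=F(y)$, there is an analytic diffeomorphism $\psi$ between neighborhoods of $y$ and $y'$ with $\psi(y)=y'$ and $F\circ\psi=F$.

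**Proof of Lemma 6:**

Call a subset of the target negligible if its $P$-dimensional Hausdorff measure is zero. The set where $DF$ has rank below $P$ is null, and its image is negligible by the area formula. Cover its complement by countably many open sets on which $F$ is an embedding, with images $Z_1,Z_2,\dots$.

Near a point of $Z_i\cap Z_j$, the manifold $Z_j$ is the zero set of an analytic function. On $Z_i$, that function vanishes near the point either identically or on a negligible set. In the first case the two manifolds coincide near the point, since their dimensions agree. Hence the points of $Z_i\cap Z_j$ near which they do not coincide form a negligible set.

For almost every $y$, the value $F(y)$ avoids all these negligible sets. For such $y$, take $\psi$ to be $F$ followed by the local inverse of $F$ at $y'$. $\square$

**Proof of Theorem 3:**

Condition (i) gives $e_W(0)=0$. By (ii), Theorem 1 and Lemma 2, the derivative $DF$ has maximal rank $P$, we have $\max\Delta=0$, and the largest maximizer of $\Delta$ is the diagonal $G_0$.

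Let $\psi$ be as in Lemma 6, defined on a connected open subset of $\mathcal L$. Write $y=(\theta_w)_w$ and $\psi(y)=(\theta'_w)_w$. It suffices to show that $\psi$ applies one affine symmetry to every $\theta_w$.

*Step 1: $\psi$ is affine modulo the diagonal.* The map $\Phi(y,y')=f^W(y')-f^W(y)$ vanishes on the graph $Y\subset\mathcal L\times\mathcal L$ of $\psi$. Let $\tilde G$ be the smallest rational subspace containing $Y-Y$, and let $G=\{v:(0,v)\in\tilde G\}$. Apply Lemma 1 at a point of $Y$ whose second component is generic. This gives

$$
P\le\dim\big((\mathcal L\times\mathcal L)\cap\tilde G\big)-\operatorname{rk}(G)\le P+\dim(\mathcal L\cap G)-\operatorname{rk}(G).
$$

So $\Delta(G)\ge0$, and therefore $G\subset G_0$.

The projection of $\tilde G$ to the first factor is a rational subspace containing $\mathcal L$. By Section 3.1 it is all of $\mathbb R^{nW}$. Hence $\tilde G$ defines a rational linear map $\Lambda:\mathbb R^{nW}\to\mathbb R^{nW}/G_0$ such that $\psi(y)-\Lambda y$ is constant modulo $G_0$. In particular, $\Lambda\mathcal L\subset\mathcal L/G_0$.

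*Step 2: $\Lambda$ acts in the same way on every pattern.* Identify $\mathbb R^{nW}$ with $\mathbb R^n\otimes\mathbb R^W$. Write $\bar\xi$ for the class of $\xi\in\mathbb R^W$ modulo the vector $\mathbf 1$ of ones. Fix $j$, a rational $v\in M_j$, and a coordinate of $\mathbb R^n$. That coordinate of $\Lambda(v\otimes\xi)$ is a rational linear map $\lambda(\xi)$ from $\mathbb R^W$ to $\mathbb R^W/\mathbb R\mathbf 1$.

By Step 1, $\lambda$ sends the $j$th column of the design into the span of the classes of the columns. This is a determinantal condition with rational coefficients. It holds for a generic design, so it holds for every design of rank $q$.

Take any $\xi\notin\mathbb R\mathbf 1$ as the $j$th column, and vary the other nonconstant columns. Since $q<W$, the resulting spans intersect in $\mathbb R\bar\xi$. So $\lambda(\xi)\in\mathbb R\bar\xi$ for all such $\xi$, which makes $\lambda$ a rational multiple of $\xi\mapsto\bar\xi$.

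The $M_j$ span $\mathbb R^n$, so $\Lambda(v\otimes\xi)=Av\otimes\bar\xi$ for a rational matrix $A$. Consequently

$$
\theta'_w=A\theta_w+c_w+u(y),\qquad w=1,\dots,W,
$$

where the $c_w$ are constants, $c_W=0$, and $u$ is analytic.

*Step 3: $u$ is constant.* Fix $w_0$ and consider the equations

$$
f(A\theta_w+c_w+u)=f(\theta_w),\qquad w\ne w_0 .
$$

They are analytic and semialgebraic in the variables $e^{\theta_w}$ and $e^u$. Where $\psi(y)$ is generic, their Jacobian with respect to $u$ has rank $r_{W-1}(0)=n$. By the implicit function theorem for such equations [20], each coordinate of $e^u$ is algebraic over the field generated over $\mathbb R$ by the coordinates of the $e^{\theta_w}$ with $w\neq w_0$.

The coordinates of all the $e^{\theta_w}$ are algebraically independent, by Section 3.1. Consider the minimal polynomial of a coordinate of $e^u$ over the field they generate. By the previous paragraph it does not involve $e^{\theta_{w_0}}$. This is true for every $w_0$, so its coefficients are real numbers. Thus $u$ is constant.

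*Step 4: the $c_w$ vanish.* Both $\theta_W$ and $\theta'_W=A\theta_W+u$ range over open sets, so $A$ is invertible. By analytic continuation, $f(A\theta+c_w+u)=f(\theta)$ for all $\theta$ and $w$. Comparing $w$ with $W$ shows that $f$ is unchanged by translation through $c_w$.

For fixed $\theta$, each coordinate of $f(\theta+tc_w)-f(\theta)$ therefore vanishes at every integer $t$. Its numerator is a finite sum of real exponentials in $t$. Such a sum has finitely many zeros unless it is identically zero. Hence $Df(\theta)c_w=0$ for all $\theta$, and condition (i) forces $c_w=0$.

Thus $\theta'(x_w)=A\theta(x_w)+u$ for every $w$. The design has rank $q$, so the same identity holds for all $x$. $\square$

The theorem gives a simple description of the logistic models that covariates can repair.

**Corollary 1:**

If there is a vector $v\ne0$ with $f(\theta+tv)=f(\theta)$ for all $\theta$ and $t$, then no design makes model (2) locally identifiable. Otherwise, every generic design with $W>P$ makes it generically globally identifiable up to affine symmetries.

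**Proof:**

In the first case the intercept can be moved along $v$. In the second case the zero subspace is closed, so Lemma 3 gives $r_n(0)=n$. Condition (i) follows because $P\ge\max(n,q)$. Every nonzero $H$ has $\delta(H)\ge1$, so (3) and (4) give $e_W(H)\ge W-P>0$. $\square$

### 4.3 Latent Class Models

**Theorem 4:**

For model (1) with regression (2), almost every $\gamma$ is determined by $F(\gamma)$, up to a single relabeling of the classes, in each of the following cases.

- (i) The regression is full, the tests are all binary or there is a single manifest variable, and $W\delta>qn$.
- (ii) The numbers of tests, categories and classes are arbitrary, and $W>P$.

It remains to find the affine symmetries.

**Lemma 7:**

Every affine symmetry of model (1) is a permutation of the classes.

**Proof of Lemma 7:**

Let $s(z)=(e^{z_j}/\sum_ie^{z_i})_j$, and use primes for the parameters after the symmetry is applied. The marginal distribution of test $k$ gives

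$$
\sum_ds_d(\alpha)\,s(\beta_{kd})=\sum_ds_d(\alpha')\,s(\beta'_{kd}). \tag{12}
$$

Call $\alpha,\beta_{k0},\dots,\beta_{k,L-1}$ the blocks. The left side of (12) is meromorphic on $\mathbb C^n$. Its polar set is the union over the blocks $z$ of the hypersurfaces $\{\sum_je^{z_j}=0\}$. None of these poles cancels, because the blocks are independent variables.

A vector $\dot\theta$ is tangent to such a hypersurface along an open piece of it exactly when $\sum_je^{z_j}\dot z_j=0$ on that piece. This means that $\dot z$ is constant, that is, zero as a parameter direction. The polar set therefore determines the kernel of the projection onto each block. The same holds for the right side of (12). So each primed block is an invertible affine function of one unprimed block, and this correspondence is a bijection.

The mixed second derivative of the left side vanishes between any two different $\beta$-blocks, and does not vanish between $\alpha$ and any $\beta$-block. Since $L\ge2$, this singles out $\alpha$. Thus $\alpha'$ depends only on $\alpha$, and $\beta'_{k,\tau(d)}$ depends only on $\beta_{kd}$, for some permutation $\tau$.

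Differentiating (12) with respect to $\beta_{kd}$ shows that $\pi'_{\tau(d)}/\pi_d$ is a constant. Both sets of weights sum to one, so all these constants equal one. The same derivative then shows that $s(\beta'_{k,\tau(d)})-s(\beta_{kd})$ is constant. Both terms range over the whole open simplex, so the difference is zero. Finally, $\tau$ is determined by the weights, so it is the same for every $k$. $\square$

**Proof of Theorem 4:**

In case (i), $W\delta>qn$ implies $W>q$ and $e_W(\mathbb R^n)>0$. Lemma 5 supplies the other hypotheses of Theorem 3. In case (ii), Lemma 7 excludes translation symmetries, so Corollary 1 applies. In both cases Lemma 7 identifies the remaining ambiguity as label switching. $\square$

For binary tests and one covariate ($q=2$), Theorems 2 and 4 give the following values.

| Tests $K$ | Classes $L$ | $n$ | $\delta$ | Least $W$ for local identifiability | $W$ sufficient for global identifiability |
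|---|---|---|---|---|---|
| 1 | 2 | 3 | 1 | 6 | 7 |
| 2 | 2 | 5 | 3 | 4 | 4 |
| 2 | 3 | 8 | 3 | 6 | 6 |
| 3 | 3 | 11 | 7 | 4 | 4 |
| 4 | 3 | 14 | 13 | 3 | 3 |

None of these models is identifiable at a fixed covariate value.

## 5 Summary

For logistic models with generic covariates, we gave an exact formula for the rank of the Jacobian, and conditions under which only affine symmetries remain unidentified. For latent class regression with binary tests, or with a single manifest variable, local identifiability needs exactly $\lceil qn/\delta\rceil$ covariate patterns. Global identifiability needs at most $\lfloor qn/\delta\rfloor+1$. The two numbers agree unless $\delta$ divides $qn$. They can be computed before any data are collected, as Wang and Zhou [1] wanted of an identifiability condition.

The exceptional set of coefficients cannot be removed, since zero slopes return the model without covariates. Estimation should be expected to be unstable near that set. The identification also rests on the linearity of the logits, so the results offer no protection against a misspecified link.

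Several cases remain open. We have not decided global identifiability on the boundary $W\delta=qn$. For two or more conditionally independent tests that are not all binary, Theorems 1, 3 and 4(ii) apply, but we have not reduced the criterion to a single inequality. Designs with algebraic relations, such as equally spaced covariate values, lie outside our hypotheses. So do regressions in which the slope spaces $M_j$ fail to span the parameter space, including those that force equal slopes across classes.
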